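# The Exact Price of Risk Sensitivity in Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for risk-sensitive reinforcement learning (RSRL) have been proved for one structural condition at a time, and they typically recover the risk-neutral rate in the number of episodes $K$. We compare the two problems on an *arbitrary* class of transition models. Assume only that each known reward $r(s,a,s')$ admits a risk-neutral learner with regret $O(\sqrt K)$. We show that every static Lipschitz risk measure can then be learned with regret $\widetilde O(K^{5/8})$, up to factors polynomial in the horizon and in the logarithms of the numbers of actions and models. The exponent $5/8$ is optimal, already for conditional value-at-risk (CVaR), entropic risk, and every bounded spectral risk measure other than the mean. More generally, for $0<\alpha\le 1/2$, risk-neutral regret $K^{1-\alpha}$ becomes risk-sensitive regret $K^{1-\beta}$ with the exact exponent $\beta=\max\{3\alpha/4,\ \alpha/(1+\alpha)\}$. For CVaR and other optimized certainty equivalents, the loss disappears if the risk-neutral rate persists when each action is duplicated.

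## 1 Introduction

A risk-sensitive agent maximizes a functional of the distribution of its return, such as CVaR or entropic risk. Its optimal policy may depend on the history, and the value of a policy depends on correlations between rewards that the mean ignores. Nevertheless, $\sqrt K$ regret is attainable in tabular Markov decision processes (MDPs) [2–5]. Chen, Zhang, Wang and Huang [1] obtained this rate for all static Lipschitz risk measures (LRM) with general function approximation, assuming a small eluder dimension, witness rank or Bellman eluder dimension.

Each of these results adapts a particular risk-neutral analysis. This leaves two questions about the problem itself. *If a model class is learnable for the mean, must it be learnable for other risk measures? If so, must the rate be the same?* We show that the answers are yes and no, and we determine the worst-case loss in the regret exponent exactly.

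**Challenges.** (i) Our hypothesis supplies an unspecified algorithm for each additive reward. It supplies no confidence sets, no low-rank structure, and no learner for the MDP augmented with the accumulated reward. (ii) A risk measure can expose a different error in each candidate model, whereas one additive reward tests every model against the same function. (iii) A class may contain revealing actions, whose cost depends on the objective.

**Technical Contribution.** (i) We turn a failure of risk-sensitive exploration into a hard risk-neutral problem on the same class. Its reward is a bet on the next state minus a toll on information. (ii) We use a mixed-norm inequality to build one bet that is profitable under many sampled models. Optimizing the number of models gives the exact exponent. (iii) We add an escape rule to optimistic posterior sampling, which lets us keep the toll bounded.

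Table 1 summarizes the results, which are as follows.

**(i)** Risk-neutral learnability implies learnability of every LRM, with no structural assumption (Theorem 6.3).

**(ii)** The resulting exponent is optimal for every $\alpha\in(0,1/2]$ (Theorem 7.1). In particular, there are classes on which every risk-neutral problem has $O(\sqrt K)$ regret while CVaR forces $\Omega(K^{5/8})$.

**(iii)** Optimized certainty equivalents (OCE) lose nothing in the exponent if the hypothesis holds with duplicated actions (Theorem 6.4).

**Table 1.** Dependence of the regret on $K$, up to logarithms.

| Risk-neutral regret | Every LRM: upper bound | CVaR: worst-case lower bound | OCE, duplicated actions |
|---|---|---|---|
| $K^{1/2}$ | $K^{5/8}$ | $K^{5/8}$ | $K^{1/2}$ |
| $K^{1-\alpha}$, $\frac13\le\alpha\le\frac12$ | $K^{1-3\alpha/4}$ | $K^{1-3\alpha/4}$ | $K^{1-\alpha}$ |
| $K^{1-\alpha}$, $0<\alpha\le\frac13$ | $K^{1/(1+\alpha)}$ | $K^{1/(1+\alpha)}$ | $K^{1-\alpha}$ |

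## 2 Related Works

**RSRL.** Tabular regret bounds are known for entropic risk [2], spectral risk [3] and CVaR [4, 5]. The closest works are [1] and [6]. The model-based results of [1] concern our setting and give $\sqrt K$ regret under structural conditions originating in [8, 9]. Theorem 7.1 shows that risk-neutral $\sqrt K$ regret cannot replace those conditions, and Theorem 6.3 gives the rate that it does imply. Wang, Liang, Kallus and Sun [6] reduce OCE learning to an optimistic risk-neutral oracle for the *augmented* MDP of [7]. The existence of that oracle has to be verified for each class. Our hypothesis concerns the original MDP.

**General model classes.** The decision-estimation coefficient gives upper and lower bounds for a fixed learning problem [10–12]. To our knowledge, it has not been used to compare risk-sensitive and risk-neutral regret on the same dynamics. We borrow from [10, 11] the use of revealing actions and of a reference model outside the class. Our posterior update and its analysis come from optimistic posterior sampling [13, 14], and Condition 6.1 is a variant of the decoupling condition assumed in [14]. Lemma A.1 collects versions of known Hellinger inequalities [10, 15]. The bet in Lemma C.2 uses Littlewood's mixed-norm argument [16], and Appendix D uses the Rademacher–Menshov dyadic decomposition.

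## 3 Notations

For probability laws $p,q$, let $\mathrm{TV}(p,q)=\frac12\int|p-q|$ and $\mathsf D(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Then $\mathsf D\le \mathrm{TV}\le\sqrt{2\mathsf D}$. The divergence $\mathsf D$ is convex and satisfies data processing, and $\sqrt{\mathsf D}$ is a metric. We write $z=(s,a)$ and $\langle \mu,f\rangle=\sum_z\mu(z)f(z)$. For a kernel $P$, we write $Pf(z)=\sum_{s'}P(s'|z)f(z,s')$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 4 Problem Formulation

**Episodic Markov Decision Process.** The state space is countable and is divided into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. There are $A$ actions. The learner knows a class $\{P_\theta:\theta\in\Theta\}$ containing the true kernel $P_{\theta^*}$. We take $\Theta$ finite and treat infinite classes in Remark 6.5. As in [1], the reward distributions are known and supported on $[0,1]$. We allow them to depend on $(s,a,s')$. Policies may be randomized and may depend on the whole history, including rewards.

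For a kernel $P$ and a policy $\pi$, let $\mathbb P_P^\pi$ be the law of the trajectory and $Z_P^\pi$ its return. Let $\mu_P^\pi(z)$ be the probability of visiting $z$, so that $\mu_P^\pi$ has total mass $H$. In subscripts we write $\theta$ for $P_\theta$.

**Lipschitz Risk Measures.** An LRM with constant $L$ is a functional satisfying
$$|\rho(Z)-\rho(Z')|\le L\|F_Z-F_{Z'}\|_\infty$$
for returns in $[0,H]$, where $F_Z$ is the distribution function. We assume neither convexity nor monotonicity. The mean has $L=H$, and $\mathrm{CVaR}_\tau$ has $L=H/\tau$.

**RSRL with Static LRM.** Let $\pi_P$ maximize $\rho(Z_P^\pi)$. As in [1], we assume that maximizers exist. A learner that plays $\pi_1,\dots,\pi_K$ has
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big[\rho(Z_{\theta^*}^{\pi_{\theta^*}})-\rho(Z_{\theta^*}^{\pi_k})\Big].$$
Throughout, $\Lambda=\log(e|\Theta|)$ and $\ell=\log(2eHKA^H)$.

## 5 Risk-Neutral Learnability and Information Tolls

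The following is our only assumption on the class. Its parameters are $\alpha\in(0,1/2]$ and $d\ge1$.

**Assumption 5.1 (Risk-neutral learnability).** For every known deterministic reward $r(s,a,s')\in[0,1]$ and every $n\le K^2$, some algorithm has expected risk-neutral regret at most $Hd^\alpha n^{1-\alpha}$ over $n$ episodes under every $\theta\in\Theta$.

The algorithm may depend arbitrarily on $r$ and $n$, and logarithmic factors can be absorbed in $d$. An assumption of this kind is necessary for learning all LRMs, because the mean is one of them.

**Tolls.** For a distribution $\nu$ on $\Theta$, put
$$Q=\mathbb E_{\theta\sim\nu}P_\theta,\qquad \kappa_\theta(z)=\mathsf D\big(P_\theta(\cdot|z),Q(\cdot|z)\big),\qquad \iota=\mathbb E_{\theta\sim\nu}\kappa_\theta .$$
The number $\langle\mu_Q^\pi,\iota\rangle$ measures the information that $\pi$ collects. A toll is a uniformly small charge that makes every policy pay for this information.

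**Definition 5.2 (Toll).** For $\gamma\ge1$, a *$\gamma$-toll* for $\nu$ is a function $c(z)\in[0,1/\gamma]$ such that $\langle\mu_Q^\pi,\iota\rangle\le\langle\mu_Q^\pi,c\rangle$ for every policy $\pi$. We write $I(\nu,c)=\mathbb E_{\theta\sim\nu}\langle\mu_Q^{\pi_\theta},c\rangle$.

**Escape.** Let $J(s)$ be the optimal value from $s$ in the MDP with kernel $Q$ and reward $\iota$, and let $\mathcal U=\{s:J(s)\ge1/\gamma\}$. For a policy $\pi$, let $\widetilde\pi$ follow $\pi$ until it first enters $\mathcal U$, and act optimally for the reward $\iota$ from then on.

**Lemma 5.3 (Escape lemma).** Under $Q$, any policy $\pi$ enters $\mathcal U$ with probability at most $\gamma\langle\mu_Q^{\widetilde\pi},\iota\rangle$. If $s_1\notin\mathcal U$, there is a $\gamma$-toll $c$ such that $\langle\mu_Q^\pi,c\rangle\le H\langle\mu_Q^{\widetilde\pi},\iota\rangle$ for every $\pi$.

## 6 Model-Based Meta-Algorithm `RS-Escape`

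Let $u_\theta=\rho(Z_\theta^{\pi_\theta})/L$.

> **Algorithm 1: `RS-Escape`**
>
> **Input:** class $\Theta$, threshold $\gamma$, optimism rate $\eta$.
>
> **For** $k=1,\dots,K$:
> 1. *Optimistic posterior.* Set $\nu_k(\theta)\propto e^{\eta(k-1)u_\theta}\prod_{i<k}\prod_{h\le H}\sqrt{P_\theta(s_{i,h+1}|z_{i,h})}$.
> 2. *Planning.* Compute $Q$, $\iota$ and $\mathcal U$ from $\nu_k$, and draw $\theta\sim\nu_k$.
> 3. *Data collection.* Play $\pi_k=\widetilde\pi_\theta$ or $\pi_k=\pi_Q$, each with probability $1/2$.

**Theoretical Guarantees.** The analysis compares the value promised by the sampled model with the value predicted by $Q$:
$$\mathrm{Gap}(\nu)=\frac1L\,\mathbb E_{\theta\sim\nu}\Big[\rho(Z_\theta^{\pi_\theta})-\tfrac12\rho(Z_Q^{\pi_\theta})-\tfrac12\rho(Z_Q^{\pi_Q})\Big]\le1 .$$

**Condition 6.1 (Decoupling with tolls).** For given $\gamma,\Gamma\ge1$ and $\varepsilon>0$, every $\nu$ and every $\gamma$-toll $c$ for $\nu$ satisfy $\mathrm{Gap}(\nu)\le\Gamma\big(\varepsilon+\gamma I(\nu,c)\big)$.

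**Theorem 6.2.** Under Condition 6.1, Algorithm 1 with $\eta=1/(2400\,\Gamma H^3\gamma)$ satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le CL\big(\Gamma\varepsilon K+\Gamma H^3\gamma\Lambda+K/\gamma\big).$$

Appendix B proves Lemma 5.3 and Theorem 6.2. The main work is to derive Condition 6.1 from Assumption 5.1.

### 6.1 General Lipschitz Risk Measures

Define
$$\beta(\alpha)=\max\Big\{\frac{3\alpha}4,\ \frac{\alpha}{1+\alpha}\Big\}.$$

**Theorem 6.3.** Under Assumption 5.1, for every known reward distribution and every LRM with constant $L$, Algorithm 1 with the parameters of Appendix C.3 satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le C L H^6\ell^2\,K\Big(\frac{d\Lambda}{K}\Big)^{\beta(\alpha)} .$$
For $\alpha=1/2$, the bound is $CLH^6\ell^2(d\Lambda)^{3/8}K^{5/8}$.

The proof is in Appendix C. To see where the exponent comes from, suppose that models have error $\Delta$ on their own policies while an episode yields only $1/K$ units of information. For $N\ge K\Delta^2$, one additive bet earns about $\Delta^2\sqrt{K/N}$ under a typical member of a sample of $N$ models. A toll makes it cost about $N$ to identify that member. Taking $N=K\Delta^{4/3}$ gives a risk-neutral problem with regret about $K\Delta^{4/3}$. If this is at most $\sqrt K$, then $\Delta\le K^{-3/8}$.

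### 6.2 Optimized Certainty Equivalents with Duplicated Actions

Let $\Theta^\pm$ be the class with actions $(a,\sigma)$, where $\sigma\in\{\pm1\}$, whose transitions ignore $\sigma$. Rewards for $\Theta^\pm$ may depend on $\sigma$. An OCE is a risk measure
$$\rho(Z)=\max_{b\in[0,H]}\{b+\mathbb E\,\varphi(Z-b)\},$$
where we require $\varphi$ to be nondecreasing and $(L/H)$-Lipschitz on $[-H,H]$. It is an LRM with constant $L$. CVaR and risk-averse entropic risk are examples.

**Theorem 6.4.** If $\Theta^\pm$ satisfies Assumption 5.1, then for every known reward distribution and every OCE, Algorithm 1 on $\Theta$ with the parameters of Appendix D satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le CLH^7\ell^3\,K\Big(\frac{d\Lambda}{K}\Big)^{\alpha}.$$

**Remark 6.5 (Infinite classes).** Both theorems hold with $|\Theta|$ replaced by the size of a $1/(HK^2)$-net of $\Theta$ in the metric $\sup_z\mathrm{TV}$. The net inherits Assumption 5.1. Run the algorithm on the net, acting arbitrarily if all weights vanish. Replacing $\theta^*$ by a nearest net point changes the law of the transcript by at most $1/K$ in total variation, and each risk value by at most $L/K^2$. The expected regret therefore changes by at most $3L$.

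## 7 Lower Bounds

A spectral risk measure is $\rho(Z)=\int_0^1\phi(t)F_Z^{-1}(t)\,dt$, where $\phi\ge0$ is bounded, nonincreasing and has integral one. Risk-averse entropic risk is $-\lambda^{-1}\log\mathbb E e^{-\lambda Z}$ with $\lambda>0$.

**Theorem 7.1.** Let $\rho$ be a spectral risk measure other than the mean, or a risk-averse entropic risk. There is $c_\rho>0$ with the following property. For every $\alpha\in(0,1/2]$ and $1\le d\le K$, there is a class with $H=5$ and $A=|\Theta|\le CK$ such that:

1. For every reward $r(s,a,s')\in[0,1]$ and every $n\ge1$, some algorithm has expected risk-neutral regret at most $Cd^\alpha n^{1-\alpha}$ on all of $\Theta$.
2. For one known deterministic reward $r(s,a)$, every algorithm has $\mathbb E\,\mathrm{Regret}(K)\ge c_\rho K(d/K)^{\beta(\alpha)}$ under some $\theta\in\Theta$.

Here $\Lambda$ and $\ell$ are logarithmic in $K$. Hence Theorem 6.3 is optimal in $K$ and $d$ up to logarithmic factors.

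The construction is a hedging problem. The agent must find an asset and a factor that are negatively correlated. A risk-averse agent benefits from such a pair wherever it is. By Bessel's inequality, a fixed additive reward is sensitive to only a few of the possible pairs, and these can be tested cheaply.

The next result shows that Assumption 5.1 must include rewards that depend on the next state.

**Proposition 7.2.** For every $K$ there is a class with $H=3$ and $A=|\Theta|\le CK$ on which every reward $r(s,a)$ admits zero risk-neutral regret, while one such reward forces expected $\mathrm{CVaR}_{1/2}$ regret at least $K/8$.

Both proofs are in Appendix E.

## 8 Conclusion

For arbitrary model classes, risk-neutral learnability implies learnability of every static LRM. The worst-case change in the regret exponent is exactly $1-\alpha\mapsto1-\beta(\alpha)$, so $\sqrt K$ becomes $K^{5/8}$. Our algorithm is information-theoretic and uses $\alpha$ and $d$. We have not optimized the powers of $H$ or shown that the power of $\log|\Theta|$ is optimal. The corresponding comparison for model-free function approximation remains open.

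## Appendix A. Comparing Two Kernels

**Lemma A.1.** Let $P,Q$ be kernels and $\pi$ a policy. Let $\delta(z)$ and $\kappa(z)$ be the distances $\mathrm{TV}$ and $\mathsf D$ between $P(\cdot|z)$ and $Q(\cdot|z)$. Put $m=\min(\mu_P^\pi,\mu_Q^\pi)$ and $\mathsf D_\pi=\mathsf D(\mathbb P_P^\pi,\mathbb P_Q^\pi)$.

(a) $\mathrm{TV}(\mathbb P_P^\pi,\mathbb P_Q^\pi)\le\langle m,\delta\rangle$.

(b) $\mathsf D_\pi\le10\langle m,\kappa\rangle$. Moreover, suppose that an algorithm plays a bounded number $T$ of episodes, where $\{T\ge k\}$ is determined before episode $k$. Then the laws of its transcript under $P$ and $Q$ satisfy $\mathsf D\le10\,\mathbb E_Q\sum_{k\le T}\langle\mu_Q^{\pi_k},\kappa\rangle$.

(c) $\langle\mu_Q^\pi,\kappa\rangle\le4H\,\mathsf D_\pi$.

(d) A trajectory function $F\in[0,B]$ satisfies $\mathbb E_PF\le2\mathbb E_QF+4B\,\mathsf D_\pi$. A function $f(z)\in[0,B]$ satisfies $\langle\mu_P^\pi,f\rangle\le2\langle m,f\rangle+4HB\,\mathsf D_\pi$.

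*Proof.* (a) Use the same policy randomness and reward noise in both trajectories, and couple each transition optimally until they separate. The probability that they reach $z$ together is at most $m(z)$.

(b) By convexity of $\mathsf D$ and concavity of the minimum, we may fix the policy randomness and reward noise. Histories then form a tree. Let $p(v),q(v)$ be the probabilities of a node $v$ under the two kernels. Cut each branch at its first node with $p/q\notin[1/4,4]$.

Expanding an internal node $v$ of the cut tree increases the divergence between the leaf distributions by
$$\sqrt{p(v)q(v)}\,\kappa(z_v)\le2\min\{p(v),q(v)\}\,\kappa(z_v).$$
So the divergence on the cut tree is at most $2\langle m,\kappa\rangle$. At a cut node, $p+q\le5(\sqrt p-\sqrt q)^2$, and all its descendants together contribute at most $(p+q)/2$ to $\mathsf D_\pi$. Restoring the descendants therefore multiplies the divergence by at most five. The same argument applies to the tree of stopped transcripts, with $\min(p,q)\le q$.

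(c) At each step, compare the laws $\mu_Q^\pi\otimes P$ and $\mu_Q^\pi\otimes Q$ of $(z_h,s_{h+1})$ through $\mu_P^\pi\otimes P$. By data processing, each of the two intermediate divergences is at most $\mathsf D_\pi$. The triangle inequality gives $4\mathsf D_\pi$ per step.

(d) Integrate $p\le2\min(p,q)+2(\sqrt p-\sqrt q)^2$ against $F$, or against $\sum_hf(z_h)$. ∎

## Appendix B. Analysis of `RS-Escape`

### B.1 Proof of Lemma 5.3

Let $T$ be the first step at which $s_T\in\mathcal U$, with $T=H+1$ if there is none. Since $J=0$ on $\mathcal S_{H+1}$,
$$\langle\mu_Q^{\widetilde\pi},\iota\rangle=\mathbb E_Q^\pi\Big[\sum_{h<T}\iota(z_h)+J(s_T)\Big]\ge\max\Big\{\langle\mu_Q^\pi,\iota\rangle,\ \frac{\mathbb P_Q^\pi(T\le H)}\gamma\Big\}.\tag{1}$$
This proves the first claim.

Now suppose $s_1\notin\mathcal U$. Put $c(s,a)=0$ for $s\in\mathcal U$. For other $s$, put
$$c(s,a)=\iota(s,a)+\sum_{s'\in\mathcal U}Q(s'|s,a)J(s')\le J(s)<1/\gamma .$$
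Then $\mathbb E_Q^\pi\sum_{h<T}c(z_h)=\langle\mu_Q^{\widetilde\pi},\iota\rangle$, so $c$ is a toll by (1). The steps from $T$ onward add at most $(H-1)\mathbb P_Q^\pi(T\le H)/\gamma$. Applying (1) again gives the second claim. ∎

### B.2 Proof of Theorem 6.2

Condition on the data before episode $k$. Let
$$\mathcal E_k=\mathbb E_{\pi_k}\mathbb E_{\theta\sim\nu_k}\mathsf D(\mathbb P_\theta^{\pi_k},\mathbb P_{\theta^*}^{\pi_k}),\qquad \mathcal O_k=u_{\theta^*}-\mathbb E_{\nu_k}u_\theta,$$
where $\theta$ is independent of $\pi_k$.

**Estimation.** Let $W_k$ be the sum of the unnormalized weights in step 1, divided by the weight of $\theta^*$. Then $W_1=|\Theta|$ and $W_{K+1}\ge1$. Also $|u_\theta-u_{\theta^*}|\le1$. We use $\log x\le x-1$, and $1/3\le e^x\le1+x+x^2$ for $|x|\le1$. They give
$$\mathbb E\log\frac{W_{k+1}}{W_k}\le\mathbb E_{\pi_k}\mathbb E_{\nu_k}\Big[e^{\eta(u_\theta-u_{\theta^*})}\big(1-\mathsf D(\mathbb P_\theta^{\pi_k},\mathbb P_{\theta^*}^{\pi_k})\big)\Big]-1\le-\eta\mathcal O_k+\eta^2-\frac{\mathcal E_k}3 .$$
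Summing over $k$ yields
$$\mathbb E\sum_{k\le K}\Big(\mathcal O_k+\frac{\mathcal E_k}{3\eta}\Big)\le\frac\Lambda\eta+K\eta.\tag{2}$$

**Information.** Let $\iota^*(z)=\mathbb E_{\nu_k}\mathsf D(P_\theta(\cdot|z),P_{\theta^*}(\cdot|z))$. Convexity gives $\mathsf D(Q(\cdot|z),P_{\theta^*}(\cdot|z))\le\iota^*(z)$, and the triangle inequality then gives $\iota\le4\iota^*$. Parts (c), (b) and (d) of Lemma A.1 give, in turn,
$$\mathbb E\langle\mu_{\theta^*}^{\pi_k},\iota^*\rangle\le4H\mathcal E_k,\qquad \mathbb E\,\mathsf D(\mathbb P_Q^{\pi_k},\mathbb P_{\theta^*}^{\pi_k})\le40H\mathcal E_k,\qquad \mathbb E\langle\mu_Q^{\pi_k},\iota\rangle\le192H^2\mathcal E_k .$$
Hence $\mathcal I_k:=\mathbb E_{\nu_k}\langle\mu_Q^{\widetilde\pi_\theta},\iota\rangle\le384H^2\mathcal E_k$.

**Regret.** The expected regret of episode $k$, divided by $L$, equals
$$\mathcal O_k+\mathrm{Gap}(\nu_k)+\frac{\mathbb E_{\nu_k}[\rho(Z_Q^{\pi_\theta})-\rho(Z_Q^{\widetilde\pi_\theta})]}{2L}+\frac{\mathbb E[\rho(Z_Q^{\pi_k})-\rho(Z_{\theta^*}^{\pi_k})]}{L}.$$
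We have $\mathrm{Gap}(\nu_k)\le\Gamma(\varepsilon+\gamma H\mathcal I_k)$. If $s_1\notin\mathcal U$, this follows from Condition 6.1 and Lemma 5.3. If $s_1\in\mathcal U$, it holds because $\gamma\mathcal I_k\ge1$.

The third term is at most $\gamma\mathcal I_k$ by Lemma 5.3. The fourth is at most $\sqrt{80H\mathcal E_k}\le1/\gamma+20H\gamma\mathcal E_k$. The total is therefore at most
$$\mathcal O_k+\Gamma\varepsilon+1/\gamma+800\,\Gamma H^3\gamma\,\mathcal E_k.$$
The coefficient of $\mathcal E_k$ is $1/(3\eta)$, so (2) completes the proof. ∎

## Appendix C. General Lipschitz Risk Measures

Throughout this appendix Assumption 5.1 holds, and $\bar\alpha=\alpha/(1-\alpha)\in(0,1]$.

### C.1 Rewards That Charge for Information

**Lemma C.1.** Let $Q$ be any kernel, with $\kappa_\theta$ defined relative to $Q$. Let $\nu'$ be a distribution on $\Theta$ and put $\iota'=\mathbb E_{\nu'}\kappa_\theta$. Let $r$ be a reward with $|r|\le1/(2H)$. Write $v_P(\pi)$ for its expected return and $v_\theta^*=\max_\pi v_\theta(\pi)$. Suppose that $0<g\le K$, $\zeta\ge0$, and
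$$v_Q(\pi)\le\zeta-g\langle\mu_Q^\pi,\iota'\rangle\quad\text{for every }\pi .$$
Then $\mathbb E_{\nu'}(v_\theta^*-\zeta)_+\le C\ell\,(d/g)^{\bar\alpha}$.

*Proof.* Put $t_0=256000\,(d/g)^{\bar\alpha}$. For $t\in(t_0,1]$, let $G=\{\theta:v_\theta^*-\zeta\ge t\}$ and $p=\nu'(G)$. We show that $p\le t_0/t$. The lemma then follows by integrating $\min(1,t_0/t)$ over $(0,1]$.

Assume $p>0$ and put $b=pg/1000$. Since $\bar\alpha\le1$, it suffices to prove
$$t\le256\,(d/b)^{\bar\alpha}.\tag{3}$$
If $b<4/t$, then $t\le\min(1,4/b)\le(4/b)^{\bar\alpha}$, and (3) holds. So assume $b\ge4/t$, and put $n=\lceil b/t\rceil\le2b/t$. As $t>t_0$ implies $1/t\le g$, we have $n\le K^2$.

Let $\mathrm{cost}(\pi)=\zeta-v_Q(\pi)\ge0$. Since $G$ is nonempty, $\zeta\le1/2$, so $\mathrm{cost}(\pi)\le1$. Returns lie in an interval of length one, and $\sqrt{2x}\le t/2+x/t$. Lemma A.1(b) therefore gives, for $\theta\in G$,
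$$v_\theta^*-v_\theta(\pi)\ge t+\mathrm{cost}(\pi)-\mathrm{TV}(\mathbb P_\theta^\pi,\mathbb P_Q^\pi)\ge\frac t2+\mathrm{cost}(\pi)-\frac{10\langle\mu_Q^\pi,\kappa_\theta\rangle}t.\tag{4}$$

Fix any algorithm for $n$ episodes. Let $T\le n$ be the largest index with $\sum_{k\le T}\mathrm{cost}(\pi_k)\le b$, and put $X_\theta=10\sum_{k\le T}\langle\mu_Q^{\pi_k},\kappa_\theta\rangle$. The average of $X_\theta$ under $\nu'(\cdot|G)$ is always at most $10b/(pg)=1/100$. Choose $\theta\in G$ with $\mathbb E_QX_\theta\le1/100$. Markov's inequality and Lemma A.1(b) give
$$\mathbb P_\theta(X_\theta>1)\le0.01+\sqrt{0.02}<1/2.$$

Either $T=n$, or the first $T$ costs sum to more than $b-1\ge b/2$. On the event $X_\theta\le1$, inequality (4) thus shows that the first $T$ episodes have regret at least $b/2-1/t\ge b/4$. Later episodes have nonnegative regret, so the expected regret under $\theta$ is at least $b/8$.

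Applying Assumption 5.1 to $Hr+1/2$ gives $b/8\le d^\alpha(2b/t)^{1-\alpha}$. Hence $t^{1-\alpha}\le16(d/b)^\alpha$, which implies (3). ∎

### C.2 One Reward for Many Models

Fix $\nu$, with $Q,\kappa_\theta,\iota$ as in Section 5. Put
$$\delta_\theta(z)=\mathrm{TV}(P_\theta(\cdot|z),Q(\cdot|z)),\qquad \mu_\theta=\mu_\theta^{\pi_\theta},\qquad m_\theta=\min(\mu_\theta,\mu_Q^{\pi_\theta}).$$

**Lemma C.2.** Let $c$ be a $\gamma$-toll for $\nu$, let $I\ge I(\nu,c)$, and let $N$ be an integer with $1\le N\le\gamma\le2K$. Put $B_N=NI+(d/N)^{\bar\alpha}$. Then
$$\mathbb E_\nu\langle m_\theta,\kappa_\theta\rangle\le CH^3\ell^2B_N,\tag{5}$$
$$\mathbb E_\nu\langle m_\theta,\delta_\theta\rangle\le CH^3\ell^2\big(B_N+(NI)^{1/4}B_N^{1/2}\big).\tag{6}$$

*Proof.* Draw $\theta_1,\dots,\theta_N$ independently from $\nu$, and abbreviate the subscript $\theta_j$ to $j$. Let $x(z)\in\mathbb R^N$ have entries $x_j(z)=m_j(z)\delta_j(z)$. Define
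$$W=\frac1N\sum_z\|x(z)\|_2,\qquad O=\frac1N\sum_{j\ne l}\langle m_j,\kappa_l\rangle,\qquad Y=\sum_j\langle\mu_Q^{\pi_j},c\rangle .$$
Independence and the toll inequality give $\mathbb EO\le NI$ and $\mathbb EY\le NI$. We first bound the left sides of (5) and (6) in terms of $W$ and $O$. We then bound $W$ by constructing a reward.

**Step 1: reduction to $W$.** Fix $z$, and let $j_0$ maximize $m_j(z)$. Write $\bar m=\sum_jm_j$ and $o=\sum_{j\ne l}m_j\kappa_l$, both evaluated at $z$. We have $m_{j_0}\kappa_{j_0}\le\|x\|_2$, and $m_l\kappa_l\le m_{j_0}\kappa_l$ for $l\neq j_0$. Summing over $z$ gives
$$\frac1N\sum_j\langle m_j,\kappa_j\rangle\le W+O.\tag{7}$$

For $l\ne j_0$, we have $\bar m\le2\sum_{j\ne l}m_j$. Since $\delta_l^2\le2\kappa_l$, it follows that $\bar m\sum_{l\ne j_0}\delta_l^2\le4o$. Apply Hölder's inequality to $x_l=m_l^{1/2}\delta_l^{1/2}x_l^{1/2}$ to obtain
$$\sum_{l\ne j_0}x_l\le\bar m^{1/2}\Big(\sum_{l\ne j_0}\delta_l^2\Big)^{1/4}\|x\|_2^{1/2}\le\bar m^{1/4}(4o)^{1/4}\|x\|_2^{1/2}.$$
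Add $x_{j_0}\le\|x\|_2$ and sum over $z$. Since $\sum_z\bar m(z)\le NH$, a second use of Hölder's inequality gives
$$\frac1N\sum_j\langle m_j,\delta_j\rangle\le W+(4HO)^{1/4}W^{1/2}.\tag{8}$$
By (7), (8) and Jensen's inequality, it remains to prove $\mathbb EW\le CH^3\ell^2B_N$.

**Step 2: the bet.** Let $y_j(z,s')=\mu_j(z)\big(P_j(s'|z)-Q(s'|z)\big)$. For independent uniform signs $\sigma_j$, Khintchine's inequality states that $\mathbb E|\sum_j\sigma_jy_j|\ge\|y\|_2/\sqrt3$. The triangle inequality in $\mathbb R^N$ gives
$$\sum_{s'}\|y(z,s')\|_2\ge\Big\|\Big(\sum_{s'}|y_j(z,s')|\Big)_j\Big\|_2\ge2\|x(z)\|_2 .$$
Hence some choice of signs satisfies $\sum_{z,s'}|\sum_j\sigma_jy_j(z,s')|\ge NW$.

For these signs, let $f=\mathrm{sign}(\sum_j\sigma_jy_j)$ and $G_j=\sum_{z,s'}y_j(z,s')f(z,s')$. Then $\sum_j|G_j|\ge NW$. After replacing $f$ by $-f$ if necessary,
$$\frac1N\sum_j(G_j)_+\ge\frac W2.\tag{9}$$
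The reward $f-Qf$ has value $G_j$ for $\pi_j$ under $\theta_j$, and value zero for every policy under $Q$.

**Step 3: a toll for the sample.** Let
$$\hat\iota=\frac1N\sum_j\kappa_j,\qquad X=(\hat\iota-2\iota-\ell/N)_+,\qquad \xi=\sup_\pi\langle\mu_Q^\pi,X\rangle.$$
As $\kappa_j\in[0,1]$, we have $\mathbb Ee^{\kappa_j(z)}\le e^{2\iota(z)}$. The bound $t_+\le e^t$ then gives $\mathbb E[NX(z)]\le e^{-\ell}$. Every $\mu_Q^\pi$ is at most $A^H$ times the occupancy of the uniform policy. Therefore
$$\mathbb E[N\xi]\le HA^He^{-\ell}\le\frac1{2K}\le(d/N)^{\bar\alpha}.\tag{10}$$

Define
$$\hat c=\frac N\ell\big[\min(\hat\iota,\ell/N)+2c\big]\in[0,3].$$
We have $\hat\iota\le\min(\hat\iota,\ell/N)+2\iota+X$ pointwise. Since $c$ is a toll,
$$\langle\mu_Q^\pi,\hat c\rangle\ge\frac N\ell\big(\langle\mu_Q^\pi,\hat\iota\rangle-\xi\big)\quad\text{for every }\pi.\tag{11}$$

The sampled policies pay little. Indeed, Lemma A.1(b) and (d) give
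$$\langle\mu_j,\hat c\rangle\le2\sum_l\langle m_j,\kappa_l\rangle+4N\langle\mu_Q^{\pi_j},c\rangle+120H\langle m_j,\kappa_j\rangle .$$
Averaging over $j$ and using (7) yields
$$\frac1N\sum_j\langle\mu_j,\hat c\rangle\le125H\,(W+O+Y).\tag{12}$$

**Step 4: the risk-neutral problem.** For each realization of the sample, take
$$r=\frac1{8H}\Big(f-Qf-\frac{\hat c}{500H}\Big),\qquad g=\frac N{4000H^2\ell},\qquad\zeta=g\xi .$$
Then $|r|\le1/(2H)$. By (11), Lemma C.1 applies with $\nu'$ equal to the empirical distribution of the sample.

Evaluate $\pi_j$ under $\theta_j$ and use (9) and (12). This gives
$$\frac W2-\frac{W+O+Y}4-N\xi\le\frac{8H}N\sum_j(v_j^*-\zeta)_+\le CH\ell\,(d/g)^{\bar\alpha}\le CH^3\ell^2(d/N)^{\bar\alpha}.$$
Taking expectations and using (10) proves $\mathbb EW\le CH^3\ell^2B_N$. ∎

### C.3 Proof of Theorem 6.3

Regret is always at most $LK$, so assume $d\Lambda\le K$. With $\beta=\beta(\alpha)$, set
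$$I_0=\Lambda/K,\qquad\varepsilon=(dI_0)^\beta,\qquad\gamma=2\varepsilon/I_0\in[2,2K].\tag{13}$$
Fix $\nu$ and a $\gamma$-toll $c$, and let $I=\max\{I_0,I(\nu,c)\}$. We claim that, with $\Gamma=CH^3\ell^2$,
$$\mathrm{Gap}(\nu)\le\Gamma\,(dI)^\beta.\tag{14}$$
This is immediate if $dI\ge1$, so assume $dI<1$.

Optimality of $\pi_Q$ and Lemma A.1(a) give $\mathrm{Gap}(\nu)\le\mathbb E_\nu\langle m_\theta,\delta_\theta\rangle$. We apply (6) with $N=\lceil(dI)^\sigma/I\rceil$ for some $\sigma\in[\beta,1/2]$. For any such $\sigma$,
$$NI\le2(dI)^\sigma,\qquad(d/N)^{\bar\alpha}\le(dI)^{(1-\sigma)\bar\alpha},\qquad N\le2(dI_0)^\sigma/I_0\le\gamma .$$

- If $\alpha\ge1/3$, take $\sigma=\alpha$. Then $B_N\le3(dI)^\alpha$, and (6) gives (14) with $\beta=3\alpha/4$.
- If $\alpha<1/3$, then $\beta=\alpha/(1+\alpha)$. Take $\sigma=2\beta$, so that $(1-\sigma)\bar\alpha=\beta$. Then $B_N\le3(dI)^\beta$ and $(NI)^{1/4}\le2(dI)^{\beta/2}$, and (6) again gives (14).

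Finally, $(dI)^\beta\le\varepsilon I/I_0\le\varepsilon+\gamma I(\nu,c)$, so Condition 6.1 holds. We have $\gamma\Lambda=2K\varepsilon$. We also have $1/\gamma\le\varepsilon$, because $\beta\le1/2$. Theorem 6.2 now gives expected regret at most $CL\Gamma H^3K\varepsilon$. ∎

## Appendix D. Proof of Theorem 6.4

Use the parameters (13) with $\beta=\alpha$. As in Appendix C.3, it suffices to prove (14) with $\Gamma=CH^4\ell^3$ when $dI<1$. Take $N=\lceil(dI)^\alpha/I\rceil\le\gamma$, so that $B_N\le3(dI)^\alpha$. The class $\Theta$ inherits Assumption 5.1 from $\Theta^\pm$, so (5) is available.

**Step 1: a monotone family of test functions.** Extend $\varphi$ by constants outside $[-H,H]$, and put $\bar\varphi=(\varphi-\varphi(-H))/(2L)\in[0,1]$. Let $V(s,y)$ be the largest expectation of $\bar\varphi(y+\text{remaining rewards})$ attainable from $s$ under $Q$. Define
$$U_y(z,s')=\mathbb E[V(s',y+r)\mid z,s'],\qquad\psi_\theta(z)=\sup_{|y|\le H}|(P_\theta-Q)U_y(z)|.$$
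The functions $U_y$ take values in $[0,1]$. They are nondecreasing and $1/(2H)$-Lipschitz in $y$.

Fix $\theta$, and let $b$ attain the maximum in $\rho(Z_\theta^{\pi_\theta})$. Put $y_h=\sum_{i<h}r_i-b$ and
$$G=\sum_h\big[V(s_h,y_h)-QU_{y_h}(z_h)\big]\in[0,H].$$
For any kernel $P$ and any policy, telescoping gives
$$\mathbb E_P\,\bar\varphi(Z-b)=V(s_1,-b)-\mathbb E_PG+\mathbb E_P\sum_h(P-Q)U_{y_h}(z_h).$$
Let $R=b+\varphi(-H)+2LV(s_1,-b)$. With expectations taken under $\pi_\theta$,
$$\rho(Z_\theta^{\pi_\theta})\le R-2L\,\mathbb E_\theta G+2L\langle\mu_\theta,\psi_\theta\rangle,\qquad\rho(Z_Q^{\pi_\theta})\ge R-2L\,\mathbb E_QG,\qquad\rho(Z_Q^{\pi_Q})\ge R .$$
Lemma A.1(b) and (d) give $\mathbb E_QG-2\mathbb E_\theta G\le40H\langle m_\theta,\kappa_\theta\rangle$. Hence
$$\mathrm{Gap}(\nu)\le2\,\mathbb E_\nu\langle\mu_\theta,\psi_\theta\rangle+40H\,\mathbb E_\nu\langle m_\theta,\kappa_\theta\rangle.\tag{15}$$

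**Step 2: removing the supremum.** Let $q=\lceil\log_2(HK)\rceil$. For $0\le j\le q$, divide $[-H,H]$ into $2^j$ equal intervals. Let $f_j$ be the sum of the increments of $U_y$ over these intervals, with independent uniform signs. Monotonicity gives $|f_j|\le1$. Put $f_{-1}=U_{-H}$.

At each point of the finest grid, $U_y$ is $U_{-H}$ plus at most one increment from each level. Moving $y$ to this grid changes $(P_\theta-Q)U_y$ by at most $1/(HK)$. Since $\mathbb E|\sum_i\pm t_i|\ge\max_i|t_i|$,
$$\psi_\theta(z)\le\frac1{HK}+\sum_{j=-1}^q\mathbb E\,|(P_\theta-Q)f_j(z)|.\tag{16}$$

**Step 3: letting the policy choose the sign.** For a fixed $f$ with $|f|\le1$, give $\Theta^\pm$ the reward
$$r=\frac{\sigma(f-Qf)-Nc}{8H}.$$
Lemma C.1 applies with $\nu'=\nu$, $\zeta=0$ and $g=N/(8H)$. Under $\theta$, play $\pi_\theta$ and choose $\sigma=\mathrm{sign}((P_\theta-Q)f(z))$. This gives
$$\mathbb E_\nu\langle\mu_\theta,|(P_\theta-Q)f|\rangle\le\mathbb E_\nu\langle\mu_\theta,Nc\rangle+CH^2\ell\,(d/N)^{\bar\alpha}.$$
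By Lemma A.1(b) and (d), the first term on the right is at most $2NI+40H\,\mathbb E_\nu\langle m_\theta,\kappa_\theta\rangle$. By (5), the whole right side is at most $CH^4\ell^2B_N$.

Combine this with (15), (16) and $q+2\le C\ell$. We get $\mathrm{Gap}(\nu)\le CH^4\ell^3B_N+2/K$. Since $1/K\le I\le(dI)^\alpha$, this proves (14). ∎

## Appendix E. Proofs of the Lower Bounds

### E.1 The Hedging Class

For a spectral risk measure, choose $w\in(0,1/4]$ with $\phi(w)>\phi(1-w)$. For entropic risk, take $w=1/4$. Set
$$C_0=10^4,\quad\Delta=\tfrac12(d/K)^{\beta(\alpha)},\quad n_1=\lceil C_0K\Delta^2\rceil,\quad n_2=\lceil1/\Delta\rceil,\quad N=n_1n_2 .$$
Then $n_1\le CK\Delta^2$ and $\sqrt K\le C_0K\Delta\le N\le CK\Delta$.

Models and actions are both indexed by pairs $(i,x)$, where $i\le n_1$ is an *asset* and $x\le n_2$ is a *factor*. Fix one action $a_0$. Model $\theta=(i^*,x^*)$ has the following transitions.

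1. Whatever its action, the agent moves to the *market* with probability $w$. It moves to each of $N$ *test* states, indexed by $\Theta$, with probability $1/(2N)$. It moves to a state that *displays* $\theta$ with probability $1/(C_0K)$, and to an idle state otherwise.
2. At the market, action $(i,x)$ leads to $(i,x,\omega)$, with $\omega$ uniform on $\{\pm1\}^{n_2}$. At test $j$, action $a_0$ *probes*: it leads to "yes" if $j=\theta$ and to "no" otherwise. The other actions *skip* the test.
3. State $(i,x,\omega)$ leads to $(i,\omega)$.
4. At $(i,\omega)$, action $a_0$ *holds*. It leads to a state $y\in\{\pm1\}$ with mean $-\Delta\omega_{x^*}\mathbf 1\{i=i^*\}$. Every other action *audits*. It leads to a report naming $\theta$ with probability $1/N$, and to a blank report otherwise.

All unspecified transitions, including those at step 5, lead to the idle state of the next layer. Let $Q$ be the reference kernel in which the display is replaced by the idle state, probes return "no", reports are blank and $y$ is unbiased.

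### E.2 Proof of Theorem 7.1, Part 1

Fix a reward. Let $\theta^\circ$ be $Q$ with the bias of $y$ restored as in $\theta$. The value of any policy differs by at most $C/N$ between $\theta$ and $\theta^\circ$.

At $(i^*,\omega)$, the value of holding under $\theta^\circ$ differs from its value under $Q$ by $-\Delta\omega_{x^*}\xi_{i^*}(\omega)$. Here $\xi_i(\omega)\in[-1,1]$ is half the difference between the optimal rewards over steps 4 and 5 for the outcomes $y=1$ and $y=-1$. It is known to the learner.

Let $\mathrm{adv}_i(\omega)$ be the advantage under $Q$ of holding over the best audit action, and put $\chi_i=\mathbb P(|\mathrm{adv}_i(\omega)|\le\Delta)$. Let $\pi^{(i)}$ select asset $i$ and hold exactly when $\mathrm{adv}_i(\omega)>\Delta$. It makes all other choices, including the factor, optimally for $Q$. Let $v_i$ be its value under $Q$. Its value under $\theta^\circ$ is $v_i+\mathbf 1\{i=i^*\}b_\theta$, where
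$$b_{(i,x)}=-w\Delta\,\mathbb E\big[\omega_x\,\xi_i(\omega)\mathbf 1\{\mathrm{adv}_i(\omega)>\Delta\}\big].$$
Bessel's inequality gives $\sum_xb_{(i,x)}^2\le\Delta^2$ for each $i$. So the list $\mathcal L=\{\theta:|b_\theta|>\epsilon\}$ has at most $n_1\Delta^2/\epsilon^2$ members, and it is empty if $\epsilon\ge\Delta$.

The choice of factor does not affect the law of $(i,\omega)$. Thus, among policies that select asset $i$, the policy $\pi^{(i)}$ can err under $\theta^\circ$ only where $|\mathrm{adv}_i|\le\Delta$. Its total loss is at most $2w\Delta\chi_i$. Choose $i$ to maximize $v_i+2w\Delta\chi_i$. The regret of $\pi^{(i)}$ in one episode under $\theta$ is then at most
$$2w\Delta\chi_i+2|b_\theta|+C/N.\tag{17}$$

The learner plays $\pi^{(i)}$, except that it probes each test in $\mathcal L$ on its first visit. Once a display, report or probe identifies $\theta$, it plays optimally. The extra probes cost at most $5|\mathcal L|$ in total.

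The policy $\pi^{(i)}$ audits with probability at least $w\chi_i$. Hence the expected number of episodes before the switch is at most $\min\{n,C_0K,N/(w\chi_i)\}$. It is also at most $2N$ if $\theta\in\mathcal L$. With $n'=\min(n,K)$, (17) bounds the expected regret by
$$C\big(|\mathcal L|+\epsilon n'+\Delta\min(n,N)+n'/N\big).\tag{18}$$

The inequalities $\beta(\alpha)\ge\alpha/(1+\alpha)$ and $\beta(\alpha)\ge3\alpha/4$ give, respectively,
$$\Delta N^\alpha\le Cd^\alpha,\qquad\Delta^{4/3}K^\alpha\le d^\alpha.\tag{19}$$
Thus $\Delta\min(n,N)\le Cd^\alpha n^{1-\alpha}$. Also $n'/N\le\sqrt{n'}\le n^{1-\alpha}$. It remains to bound $|\mathcal L|+\epsilon n'$.

If $n'\le N$, take $\epsilon=\Delta$. The sum is then at most $\Delta\min(n,N)$. Otherwise take $\epsilon=(n_1\Delta^2/n')^{1/3}$, which gives
$$|\mathcal L|+\epsilon n'\le C(K\Delta^4)^{1/3}(n')^{2/3}.$$
The ratio of this bound to $(n')^{1-\alpha}$ is monotone on $[N,K]$. At the two endpoints it is at most $C\Delta N^\alpha$ and $C\Delta^{4/3}K^\alpha$. By (19), the bound (18) is at most $Cd^\alpha n^{1-\alpha}$. ∎

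### E.3 Proof of Theorem 7.1, Part 2

Give reward $(1+\omega_x)/8$ at $(i,x,\omega)$, and reward $1/4+(1+y)/8$ at state $y$. At step 2, give reward $1/2$ in the idle and display states and for skipping a test. All other rewards are zero.

**Regret of one policy.** Let $p_\theta(\pi)$ be the probability that $\pi$ chooses action $\theta$, given that it reaches the market. Let $q(\pi)$ be its probability of probing or auditing. Neither quantity depends on the model. Write $\mathsf L(p_-,p_+)$ for the law with mass $p_-$ at $1/4$, mass $p_+$ at $3/4$, and the remaining mass at $1/2$.

A policy with the same market choices as $\pi$ that always skips and holds has return law $\mathsf L(p_1,p_1)$ under $\theta$, where $p_1=w(1-\Delta p_\theta)/4$. A probe or audit yields return at most $1/4$. Skipping or holding instead would yield at least $1/2$ with conditional probability at least $1/4$. So the return of $\pi$ is stochastically dominated by $\mathsf L(p_1+q/4,p_1)$. On the other hand, $\mathsf L(p_0,p_0)$ is attainable with $p_0=w(1-\Delta)/4$.

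For a spectral risk measure, the difference between the values of these two laws is
$$\frac14\int_{p_0}^{p_1}\big(\phi(t)-\phi(1-t)\big)dt+\frac14\int_{p_1}^{p_1+q/4}\phi(t)\,dt\ \ge\ \frac{\phi(w)-\phi(1-w)}4\Big(p_1-p_0+\frac{wq}4\Big).$$
For entropic risk, the two values of $\mathbb Ee^{-\lambda Z}$ are at most one, and they differ by
$$(p_1-p_0)\big(e^{-\lambda/4}-2e^{-\lambda/2}+e^{-3\lambda/4}\big)+\frac q4\big(e^{-\lambda/4}-e^{-\lambda/2}\big).$$
Both kinds of risk measure are monotone. Hence, for some $c'_\rho>0$, the regret of $\pi$ under $\theta$ is at least
$$c'_\rho\big(\Delta(1-p_\theta(\pi))+q(\pi)\big).\tag{20}$$

**Information.** A biased hold has $\kappa_\theta\le\Delta^2$, and only a $1/n_1$ fraction of the models bias a given asset. A probe distinguishes one model from $Q$, and an audit has $\kappa_\theta\le1/N$. Therefore
$$\frac1N\sum_\theta\langle\mu_Q^\pi,\kappa_\theta\rangle\le\frac1{C_0K}+\frac{\Delta^2}{n_1}+\frac{q(\pi)}N .$$

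Fix an algorithm, and let $T\le K$ be the largest index with $\sum_{k\le T}q(\pi_k)\le K\Delta$. By Lemma A.1(b), the average over $\theta$ of the total variation between its stopped transcripts under $\theta$ and under $Q$ is at most $\sqrt{60/C_0}<0.08$.

On any transcript, at most one $\theta$ has $\sum_{k\le T}p_\theta(\pi_k)>K/2$. Hence some $\theta$ satisfies
$$\mathbb P_\theta\Big(\sum_{k\le T}p_\theta(\pi_k)\le K/2\Big)\ge1-\frac1N-0.08\ge\frac12 .$$
On this event, either $T=K$ and $\sum_k\Delta(1-p_\theta(\pi_k))\ge K\Delta/2$, or $T<K$ and $\sum_{k\le T+1}q(\pi_k)>K\Delta$. By (20), the expected regret is at least $c'_\rho K\Delta/4$. ∎

### E.4 Proof of Proposition 7.2

Take $C_0K$ actions and as many models. The first action $i$ leads to $(i,\omega)$, where $\omega$ is a uniform sign. Whatever the second action is, the next state is a sign $y$. Under model $\theta$, we have $y=-\omega$ if $i=\theta$, and $y$ is an independent uniform sign otherwise. The episode ends after the third action.

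The state $y$ is uniform under every model and policy. For a reward $r(s,a)$, the best second and third actions maximize the immediate reward, and the best first action does not depend on $\theta$. So one known policy is optimal in every model.

Now give rewards $(1+\omega)/2$ and $(1+y)/2$. A policy that chooses $\theta$ with probability $p_\theta$ has $\mathrm{CVaR}_{1/2}$ equal to $1-(1-p_\theta)/2$. Let $Q$ make $y$ independent of $\omega$ for every $i$. The average of $\langle\mu_Q^\pi,\kappa_\theta\rangle$ over $\theta$ is at most $1/(C_0K)$.

The argument of Appendix E.3 with $T=K$ gives a model under which $\sum_kp_\theta(\pi_k)\le K/2$ with probability at least $1/2$. Under that model, the expected regret is at least $K/8$. ∎
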